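# Multi-UAV Dynamic Routing without the Markov Assumption using Minimax Allocation Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

In the routing problem of Le Ny, Dahleh and Feron, $M$ vehicles collect rewards from $N$ independent two-state Markov chains, observed only when visited. We ask how much of the reward is due to the Markov property. The sites remain independent and unaffected by visits, but each may follow any stationary process that has the chain's equilibrium distribution and switches state no more often. Whittle's index policy can then earn an arbitrarily small fraction of the achievable reward. We solve the resulting single-site game in closed form, for discounted and average rewards, obtaining allocation indices, a minimax policy and a least favorable process. For the average reward, a policy built from these indices is within a factor 4 of minimax for every fleet. It is asymptotically minimax as $M\to\infty$ when $N/M$ and the mean durations of the rewarding states stay bounded. In that limit, doubling the fleet compensates for the loss of the Markov property, and no smaller factor does so in general.

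## 1 Introduction

A surveillance fleet is usually much smaller than the set of targets it watches, so its schedule must exploit what earlier visits have revealed. Le Ny, Dahleh and Feron [LDF07] model each target as a two-state Markov chain and compute Whittle's index [Whi88] in closed form. Their example is a group of unmanned aerial vehicles (UAVs) looking for ships that dump bilge water. There, the two transition probabilities have a plain meaning: they give the mean length of a discharge and the mean time between discharges. The Markov property further requires these durations to be independent and geometric, and a ship has no reason to comply.

In this paper, we determine what the two numbers are worth on their own. Each site is in its rewarding state a known fraction of the time, and leaves that state at most at a known rate. Subject to this, an adversary who knows our policy chooses a stationary law for each site. These laws can have unbounded memory, so there is no belief state on which to run dynamic programming.

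The single-site game nevertheless has an explicit saddle point. The vehicle should inspect the site on a fixed periodic timetable and stay while it collects rewards. Unlike in the Markov solution, it should not restart its clock when it leaves. For a positively correlated site, the adversary's reply draws the quiet periods from a distribution of the kind that describes waiting times in a queue.

The Markov problem has been studied extensively. Liu and Zhao [LZ10] also obtained the indices, including for the average reward. Guha, Munagala and Shi [GMS10] gave a 2-approximation for the average reward under positive correlation. For one vehicle and identical positively correlated sites, the greedy policy is a round robin [ZKL08] and is optimal [ALJ+09]. All these results use the Markov property, as does the work on restless bandits with uncertain parameters in [KXBT22]. Grünewälder and Khaleghi [GK19] allow non-Markov mixing arms. Their general bounds show that little is lost by ignoring weak memory, whereas we ask how much can always be gained from memory.

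Periodic inspection with a random phase is classical in inspection and patrol games; see [Lin20] for a recent treatment. Minimax schedules for detecting one failure go back to [Der61, Bei81, Dia82], and index policies for patrols appear in [LACG13]. In these models the failure persists until it is found, or the attack has a prescribed duration law. Here the adversary chooses the entire on/off process, and the payoff is the time spent observing it in the on state. To our knowledge, this game has not been solved before.

Section 2 states the problem. Section 3 gives an example on which Whittle's policy fails. Section 4 reduces the upper bound to single-site games, which are solved in section 5. Section 6 constructs a policy for the fleet and compares the minimax and Markov values.

## 2 Problem Formulation

Site $i$ has a state $x^i_t\in\{0,1\}$ at each time $t\in\mathbb Z$. At each time $t\ge0$ we visit at most $M$ sites, and we write $a^i_t=1$ if site $i$ is visited and $a_t^i=0$ otherwise. A visit reveals the state and earns $R^ix^i_t$, where $R^i>0$. We call it a *hit* if $x_t^i=1$ and a *miss* otherwise. A policy chooses the visits from past observations and an independent random seed.

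Each site has parameters $0\le P_{11}<1$ and $0<P_{21}\le1$. In [LDF07] these are the probabilities of moving to state 1 from states 1 and 0 respectively. Omitting the superscript $i$, put

$$L=\frac1{1-P_{11}},\quad D=\frac1{P_{21}},\quad \nu=\frac1{L+D},\quad I=\nu L,\quad s=P_{11}-P_{21}=1-\frac1L-\frac1D .$$

Thus $L$ and $D$ are the mean lengths of the chain's runs of ones and zeros.

**Definition 2.1.** A law for $(x_t)$ is *admissible* if it is stationary and

$$P(x_t=1)=I,\qquad P(x_t=1,\ x_{t+1}=0)\le\nu. \tag{1}$$

It is *exact* if the inequality is an equality, that is, if its one-step transition probabilities are $P_{11}$ and $P_{21}$.

The sites are independent and do not react to visits. For a discount factor $0<\alpha<1$, write $\langle y_t\rangle=(1-\alpha)\sum_{t\ge0}\alpha^tE y_t$. For $\alpha=1$, let $\langle y_t\rangle$ be the lower limit of the time averages of $Ey_t$. The minimax value is

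$$V(M)=\sup_{\text{policies}}\ \inf_{\text{admissible laws}}\Big\langle\sum_{i=1}^N R^ia^i_tx^i_t\Big\rangle .$$

We denote by $V_{\rm Mk}(M)$ the optimal value when the sites are the stationary Markov chains. Our single-site upper bounds hold for the weighted averages over every finite horizon. They therefore cover $\alpha=1$ and can be added over the sites.

*Remark.* For $s\ge0$, our least favorable laws are exact, so all our results also hold if equality is required in (1). For $s<0$, our upper bound uses the freedom to switch less often than the chain does.

## 3 Non-Robustness of the Index Policy

A first idea is to use the indices of [LDF07] regardless. As in that paper's counterexample to the greedy policy, deterministic sites with unknown initial conditions show what goes wrong.

Take one vehicle and $N\ge5$ sites, labeled by $\mathbb Z_N$, with $R=1$, $P_{11}=1/2$ and $P_{21}=1/(N-2)$. Then $s>0$ and $I=2/N$. Whittle's index is strictly increasing in the belief [LDF07, Theorem 5.5]. With ties broken by label, the index policy therefore stays at a site after a hit and moves to the next site in cyclic order after a miss. This policy is optimal in the Markov model [ALJ+09].

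Now let $\varphi_i$, $i\in\mathbb Z_N$, be independent and uniform on $\mathbb Z_N$, and set

$$x^i_t=1\iff t-i\in\{\varphi_i,\varphi_i+1\}\pmod N .$$

These laws are exact. Call a residue *free* if it lies in none of the sets $\{\varphi_i,\varphi_i+1\}$. Let $i_t$ be the site visited at time $t$, and let $d_t=t-i_t \bmod N$. A miss leaves $d_t$ unchanged and a hit increases it by one. Once $d_t$ is free, no further hit occurs. So if a free residue exists, the vehicle collects fewer than $N$ rewards over the whole infinite horizon.

The number of free residues has mean $N(1-2/N)^N\ge N/16$, and changing one $\varphi_i$ changes it by at most 2. By the bounded differences inequality, it is zero with probability at most $e^{-N/512}$. The index policy thus earns at most

$$(1-\alpha)N+e^{-N/512},$$

while a vehicle parked at one site earns $2/N$. The ratio is arbitrarily small for $N$ large and $\alpha$ equal or sufficiently close to 1.

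## 4 Relaxation

Following [Whi88, LDF07], we replace the fleet constraint by a charge $\lambda\ge0$ per visit. Up to an additive constant, this is Whittle's subsidy for passivity. Define

$$H^i(\lambda)=\sup_{\text{policies}}\ \inf_{\text{admissible laws}}\langle a^i_t(R^ix^i_t-\lambda)\rangle,\qquad G(M)=\min_{\lambda\ge0}\Big\{\lambda M+\sum_{i=1}^NH^i(\lambda)\Big\}. \tag{2}$$

An admissible law is *least favorable* at $\lambda$ if no policy earns more than $H^i(\lambda)$ under it. Section 5 shows that such a law always exists, and that $H^i$ is nonnegative and piecewise linear, so the minimum in (2) is attained.

**Theorem 4.1.** *For $0<\alpha\le1$, we have $V(M)\le G(M)$. This remains true if the adversary must disclose the laws before the policy is chosen.*

*Proof.* Give each site its least favorable law at the minimizing $\lambda$. The other sites are independent of site $i$, so they can be regarded as part of the random seed of a policy for site $i$. The reward from site $i$, net of charges, is then at most $H^i(\lambda)$. The charges total at most $\lambda M$ per period. □

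Let $H^i_{\rm Mk}$ and $G_{\rm Mk}$ be defined as in (2), with the Markov law in place of the infimum. Then $G_{\rm Mk}$ is the normalized bound of [LDF07] at the stationary prior. We have $V_{\rm Mk}\le G_{\rm Mk}$ and $G\le G_{\rm Mk}$.

## 5 Indexability and Computation of the Minimax Indices

### 5.1 Preliminaries

We consider one site and drop the superscript. Clearly $H(\lambda)=0$ for $\lambda\ge R$. For $0\le\lambda<R$, put

$$\theta=\frac{\lambda}{R-\lambda},\qquad z_t=x_t-\theta(1-x_t),$$

so that $Rx_t-\lambda=(R-\lambda)z_t$. In these units a hit earns 1 and a miss costs $\theta$.

**Definition 5.1.** The *timetable of period $n$* divides time into blocks of $n$ periods. It visits the site at the start of each block, and continues until the first miss or the end of the block.

Let $S_n=\sum_{k<n}\alpha^k$ and $K_n=\sum_{k<n}k\alpha^k$, with $S_0=0$. For $n\ge1$ put

$$g_n=\nu\Big(L-\frac{K_n}{S_n}\Big),\qquad b_n=\nu\Big(1+\frac{D-1}{S_n}\Big). \tag{3}$$

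**Lemma 5.1.** *Under every admissible law, the timetable of period $n$ has $\langle a_tx_t\rangle\ge g_n$ and $\langle a_t(1-x_t)\rangle\le b_n$.*

*Proof.* Number the positions in a block $0,\dots,n-1$. A hit occurs at position $k$ with probability $P(x_0=\dots=x_k=1)\ge I-k\nu$, by (1) and a union bound. A miss has probability $1-I=\nu D$ at position 0, and at most $\nu$ at each later position. Position $k$ has weight $\alpha^k/S_n$ in $\langle\cdot\rangle$. □

To optimize the period, define for $w\ge0$

$$\Phi(w)=\sum_{k\ge0}\alpha^k(w-k)^+=\max_{n\ge1}\,(wS_n-K_n). \tag{4}$$

The maximum is attained when $n-1\le w\le n$. The function $\Phi$ is an increasing bijection of $[0,\infty)$, is affine between consecutive integers, and equals $w$ on $[0,1]$. Define $w=w(\theta)$ and $h(\theta)$ by

$$\Phi(w)=\theta(D-1),\qquad h(\theta)=\nu\,(L-\theta-w)^+. \tag{5}$$

Let $\theta_*$ be the unique solution of $\theta+w(\theta)=L$. By (3) and (4),

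$$g_n-\theta b_n=\nu\Big(L-\theta-\frac{K_n+\Phi(w)}{S_n}\Big)\le\nu(L-\theta-w), \tag{6}$$

with equality when $n-1\le w\le n$. Hence a timetable guarantees $\langle a_tz_t\rangle\ge h(\theta)$ if $\theta\le\theta_*$, and never visiting does so if $\theta\ge\theta_*$.

It remains to find a law under which no policy earns more than $h(\theta)$. A law that does this at $\theta_*$ also does it for larger $\theta$, so we assume $\theta\le\theta_*$.

### 5.2 Case $P_{21}\ge P_{11}$

Here $L(D-1)/D\le1$. For $\theta\le L/D$ we therefore have $w=\theta(D-1)$, which gives $\theta_*=L/D$ and $h(\theta)=I-\theta(1-I)$.

Let the $x_t$ be independent with mean $I$. This law is admissible, because $I(1-I)\le\nu$ is equivalent to $s\le0$. It is exact when $s=0$. Every visit has conditional expected payoff $h(\theta)\ge0$, so no policy earns more than $h(\theta)$.

### 5.3 Case $P_{21}<P_{11}$

Now $D>1$. We distinguish two ranges of $w$.

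#### 5.3.1 Case $w\le1$

Here $\theta(D-1)\le1$, that is, $\lambda\le P_{21}R$, and again $h(\theta)=I-\theta(1-I)$. Take the Markov law. Given any past, $x_t=1$ has probability at least $P_{21}$, so every visit has nonnegative conditional expected payoff. Visiting at all times is then optimal, and earns $h(\theta)$.

#### 5.3.2 Case $w>1$

This is the main case. Let $W$ take values in $\{\lfloor w\rfloor,\lceil w\rceil\}$ with mean $w$, and put

$$c(k)=E\,S_{(W-k)^+},\qquad k\ge0 .$$

The sequence $c(k)$ is nonincreasing and eventually zero. Since $\Phi(n)=S_1+\dots+S_n$ for integers $n$,

$$\sum_{k\ge0}c(k)=E\,\Phi(W)=\Phi(w)=\theta(D-1). \tag{7}$$

Let $U,U_1,U_2,\dots$ be independent positive integer variables with $P(U>k)=c(k)/c(0)$. Set

$$X=U_1+\dots+U_\Gamma,\qquad P(\Gamma=j)=(1-\rho)\rho^j\ \ (j\ge0),\qquad \rho=\frac{c(0)}{c(0)+\theta},$$

with $\Gamma$ independent of the $U$'s. This is the form of the Pollaczek–Khinchine waiting time distribution. For $\alpha=1$ and integer $w$, the variable $U$ is uniform on $\{1,\dots,w\}$, and $X$ is a discrete analogue of the M/D/1 waiting time.

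**Lemma 5.2.** *We have $EX=D-1$ and, for every integer $y\ge0$,*

$$\sum_{k\ge0}P(X=y-k)\,c(k)=\theta\,P(X>y). \tag{8}$$

*Proof.* We have $E\Gamma=c(0)/\theta$ and $EU=\sum_kc(k)/c(0)$, so (7) gives the mean. Conditioning on whether $\Gamma=0$ gives $P(X>y)=\rho P(X+U>y)$. The left side of (8) is therefore

$$c(0)\,P(X\le y<X+U)=c(0)\,(\rho^{-1}-1)\,P(X>y)=\theta P(X>y).\qquad\square$$

Let $m=L-w$. Since $\theta\le\theta_*$, we have $m\ge\theta$. Let $Y$ be geometric on $\{0,1,\dots\}$ with mean $m$, and take $X,W,Y$ independent. A *cycle* is the word

$$\underbrace{0\cdots0}_{X}\ \underbrace{1\cdots1}_{W}\ \underbrace{1\cdots1}_{Y}\,0 . \tag{9}$$

We call its first $X+W$ letters the *front* and its last $Y+1$ letters the *tail*. Let $(x_t)$ be the stationary concatenation of independent cycles. A cycle has mean length $L+D$, contains $L$ ones on average, and contains exactly one transition from 1 to 0. The law is therefore exact.

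**Lemma 5.3.** *Under this law, every policy has $\langle a_tz_t\rangle\le\nu(m-\theta)=h(\theta)$.*

*Proof.* Fix a finite horizon. We treat tails and fronts separately.

Time $t$ lies in a tail with probability $\nu(m+1)$. Given this event and all earlier states, $x_t=1$ has probability $m/(m+1)$, because $Y$ is geometric. So $z_t$ has conditional mean $(m-\theta)/(m+1)\ge0$. Visits in tails thus contribute at most $\nu(m-\theta)$ to $E[a_tz_t]$.

We show that the fronts contribute at most zero in total. Fix $\tau\in\mathbb Z$. Condition on a cycle starting at $\tau$, on all earlier states, and on the seed. The variables $X,W$ of this cycle keep their original law. Let $A$ be the set of $y\ge0$ such that $\tau+y$ lies within the horizon and the policy would visit at $\tau+y$ if $x_\tau=\dots=x_{\tau+y-1}=0$. Under our conditioning, $A$ is deterministic.

Up to and including its first hit in the cycle, the policy visits exactly at the times $\tau+y$ with $y\in A$. Each $y\in A$ with $y<X$ is a miss. If the first hit occurs at $\tau+y$, then $X\le y$, and the hits in the front have total discounted value at most $\alpha^{\tau+y}S_{(X+W-y)^+}$. The discounted payoff from this front is therefore at most

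$$\sum_{y\in A}\alpha^{\tau+y}\Big(\mathbb 1\{X\le y\}\,S_{(X+W-y)^+}-\theta\,\mathbb 1\{X>y\}\Big).$$

By (8), every term has mean zero. Summing over $\tau$, including the negative values that account for the cycle in progress at time 0, completes the proof. □

### 5.4 Expression of the Indices

The condition $n-1\le w\le n$ reads $\Phi(n-1)\le\theta(D-1)\le\Phi(n)$. Since $w<L$ for $\theta\le\theta_*$, only the periods $n\le\lceil L\rceil$ are needed, and $g_n>0$ for these. Returning from $\theta$ to $\lambda$, we have proved the following.

**Theorem 5.4.** *For $0<\alpha\le1$ and $\lambda\ge0$, the single-site game over admissible laws has a saddle point. Its value is*

$$H(\lambda)=\max\Big\{0,\ \max_{1\le n\le\lceil L\rceil}\big[Rg_n-\lambda(g_n+b_n)\big]\Big\}, \tag{10}$$

*which equals $(R-\lambda)h(\theta)$ for $\lambda<R$. Define the indices $\lambda_0=0$ and*

$$\lambda_n=\frac{P_{21}\Phi(n)}{1-P_{21}+P_{21}\Phi(n)}\,R\quad(n\ge1),\qquad \lambda_*=R\max_{1\le n\le\lceil L\rceil}\frac{g_n}{g_n+b_n}.$$

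1. *If $\lambda_{n-1}\le\lambda\le\min\{\lambda_n,\lambda_*\}$, the timetable of period $n$ is minimax.*
2. *If $\lambda\ge\lambda_*$, never visiting is minimax.*
3. *If $P_{11}\ge P_{21}$, the least favorable law can be taken exact.*

The site is thus indexable, in the sense that the minimax period increases with the charge until the site is abandoned at $\lambda_*=R\theta_*/(1+\theta_*)$. For the average reward, $\Phi(n)=n(n+1)/2$.

*Remark.* The Markov chain need not be least favorable, although it has the largest entropy rate among exact laws. For $P_{11}=3/4$, $P_{21}=1/4$, $R=\alpha=1$ and $\lambda=1/2$, we get $H=1/16$. Against the chain, staying after a hit and returning three periods after a miss earns $3/38$.

## 6 Performance Guarantees

### 6.1 A Policy for the Fleet

By (10) and linear programming duality,

$$G(M)=\max\Big\{\sum_{i,n}y^i_nR^ig^i_n\ :\ \sum_{i,n}y^i_n(g^i_n+b^i_n)\le M,\ \ \sum_ny^i_n\le1\ \ \forall i,\ \ y\ge0\Big\}, \tag{11}$$

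where $1\le n\le\lceil L^i\rceil$. This is a fractional knapsack problem, solved by admitting sites and shortening their periods in decreasing order of the indices. As a function of a real budget, $G$ is concave, with $G(0)=0$.

In this subsection we take $\alpha=1$. One difficulty is that $g_n$ only bounds the hits from below. Sites may produce more hits than planned and overload the fleet. Priorities resolve this without any estimation of the laws.

Label the sites so that $R^1\ge\dots\ge R^N$. Fix $0<\kappa<1$, and let $y$ solve (11) with budget $\kappa M$. The policy is as follows.

1. Independently for each site $i$, draw the period $n$ with probability $y^i_n$, and discard the site with the remaining probability. Shift its blocks by a uniform random phase.
2. Call a retained site *pending* if it has had no miss in its current block.
3. At each time, visit the $M$ pending sites with the smallest labels, or all of them if there are fewer.

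Put

$$T=\sum_{i=1}^N\lceil L^i\rceil,\qquad \varepsilon(M)=\frac1M+\sqrt{\frac{2\ln(MT)}M}.$$

**Theorem 6.1.** *Let $\alpha=1$ and $\delta=\min\{\kappa,\ Te^{-M(1-\kappa)^2/2}\}$. For all independent admissible sites, this policy earns at least $\kappa(1-\delta)G(M)$. Consequently*

$$\max\{1/4,\ 1-\varepsilon(M)\}\,G(M)\le V(M)\le G(M).$$

*Proof.* Let $\bar g^i=\sum_ny^i_ng^i_n$ and $\bar b^i=\sum_ny^i_nb^i_n$ be the planned rates of hits and misses. Then $\sum_i(\bar g^i+\bar b^i)\le\kappa M$ and $\sum_iR^i\bar g^i=G(\kappa M)\ge\kappa G(M)$.

*A comparison.* Suppose that nonnegative numbers $g^i,b^i$ and a constant $\gamma\in[0,1]$ satisfy $b^i\le\bar b^i$ for all $i$, and $g^i\ge\gamma\bar g^i$ for all $i$ in the initial segment

$$J=\Big\{i:\sum_{j<i}(g^j+b^j)\le\kappa M\Big\}.$$

We claim that

$$\sum_{i\in J}R^ig^i\ge\gamma\,G(\kappa M). \tag{12}$$

By summation by parts, it suffices to show that $\sum_{i\in J,\,i\le k}g^i\ge\gamma\sum_{i\le k}\bar g^i$ for every $k$. This is clear for $k\in J$. If $k\notin J$, then

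$$\sum_{i\in J}(g^i+b^i)>\kappa M\ge\sum_{i=1}^N(\bar g^i+\bar b^i).$$

Hence $\sum_{i\in J}g^i\ge\sum_{i=1}^N\bar g^i$, which proves the claim.

*Stationarity.* By induction on $i$, the action on site $i$ at time $t$ is determined by the periods and phases of sites $1,\dots,i$ and by their states during the last $\sum_{j\le i}\lceil L^j\rceil$ periods. The system is therefore stationary from time $T$ on, and we work in this regime.

Let $g^i,b^i$ be the actual probabilities of a hit and a miss at site $i$. Let $\tilde g^i,\tilde b^i$ be their values in the *ideal* system, which has unlimited vehicles and follows every timetable exactly. Lemma 5.1 gives $\tilde g^i\ge\bar g^i$ and $\tilde b^i\le\bar b^i$. An actual block contains at most one miss, and only if the ideal block contains one. Hence $b^i\le\tilde b^i\le\bar b^i$.

If site $i$ has an ideal hit at time $t$, it is pending at $t$. It then has an actual hit unless sites $1,\dots,i-1$ occupy all $M$ vehicles. Let $p_i$ be the probability of this last event. The event is independent of the states, period and phase of site $i$, so

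$$g^i\ge(1-p_i)\,\tilde g^i. \tag{13}$$

*First bound.* Define $J$ from the actual rates. For $i\in J$, Markov's inequality gives $p_i\le\kappa$. By (13) and (12), the reward is at least $(1-\kappa)G(\kappa M)$.

*Second bound.* Define $J$ from the ideal rates, and let $i\in J$. The number of ideal visits to sites $1,\dots,i-1$ at a given time is a sum of independent Bernoulli variables, with mean at most $\kappa M$. By Chernoff's bound, it reaches $M$ with probability at most

$$(\kappa e^{1-\kappa})^M\le e^{-M(1-\kappa)^2/2}.$$

Suppose that it stays below $M$ throughout $(t-T,t]$. By induction on $j<i$, the actual and ideal visits to site $j$ then agree on $(t-T+\sum_{l\le j}\lceil L^l\rceil,\ t]$. In particular, a vehicle is available for site $i$ at time $t$. Thus $p_i\le Te^{-M(1-\kappa)^2/2}$. Apply (12) to the ideal rates with $\gamma=1$, and then use (13). The reward is at least $(1-Te^{-M(1-\kappa)^2/2})G(\kappa M)$.

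For the last assertion, take $\kappa=1/2$, or take $1-\kappa=\sqrt{2\ln(MT)/M}$ when $\varepsilon(M)<1$. The upper bound is Theorem 4.1. □

The policy is therefore asymptotically minimax whenever $M\to\infty$ with $\ln T=o(M)$. The sites may all be different, and no mixing or ergodicity is required.

### 6.2 Comparison with the Markov Model

We first show that losing the Markov property hurts no more than doubling the charge.

**Lemma 6.2.** *For $0<\alpha\le1$ and $\lambda\ge0$, we have $H_{\rm Mk}(2\lambda)\le H(\lambda)$.*

*Proof.* We may assume $0<\lambda<R$, since both sides equal $IR$ at $\lambda=0$ and vanish for $\lambda\ge R$.

Suppose $s\le0$. The probability $p$ that $x_t=1$ given the past has mean $I$, and $0\le p\le P_{21}=I(1-s)\le2I$. By convexity, $(pR-2\lambda)^+\le(p/I)(IR-\lambda)^+$. Taking expectations bounds the payoff per period by $(IR-\lambda)^+=H(\lambda)$.

Suppose $s>0$. In units of $R-\lambda$, a hit now earns at most 1 and a miss costs $2\theta$. We must bound the payoff by $h=h(\theta)$, and by monotonicity we may assume $\theta\le\theta_*$. Put $v=\theta+w\le L$, and define

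$$\psi(1)=1,\qquad \psi(0)=-v/D,$$

so that $E\psi(x_t)=h\ge0$. We claim that, for every $n\ge1$,

$$\sum_{k<n}\alpha^kE[\psi(x_k)\mid x_0=1]\ge1,\qquad \sum_{k<n}\alpha^kE[\psi(x_k)\mid x_0=0]\ge-2\theta. \tag{14}$$

These inequalities suffice. After a visit, the time until the next visit or the horizon is determined by the observations and the seed. By (14) and the Markov property, the payoff of the visit is at most the expected discounted sum of $\psi$ over that interval. Before the first visit, $\psi(x_t)$ has nonnegative mean. Adding over the intervals bounds the payoff by $\langle\psi(x_t)\rangle=h$.

The first inequality in (14) holds because $E[\psi(x_k)\mid x_0=1]=h+s^k(1-h)\ge0$. For the second, let $u_k=-D\,E[\psi(x_k)\mid x_0=0]$. Then

$$u_0=v,\qquad u_{k+1}=su_k-(1-v/L),$$

and it is enough to prove $\sum_k\alpha^ku_k^+\le2\theta D$. We have $u_k\le v$ for all $k$, and once $u_k\le0$ the sequence stays nonpositive. While $u_k>0$,

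$$u_{k+1}\le su_k-\Big(\frac1v-\frac1L\Big)u_k=\eta\,u_k,\qquad\text{where }\eta=1-\frac1v-\frac1D .$$

If $\eta\le0$, the sum equals $v\le\theta+\Phi(w)=\theta D$. Otherwise it is at most $v/(1-\alpha\eta)$.

To bound this quantity, put $r_k=(w-k)^+$. Telescoping gives

$$w^2=\sum_{k\ge0}\alpha^k\big[(1-\alpha)r_k^2+\alpha(r_k^2-r_{k+1}^2)\big]\le\Phi(w)\big[(1-\alpha)w+2\alpha\big].$$

Using $\theta D=\theta+\Phi(w)$ again, we obtain

$$2\theta D\,v(1-\alpha\eta)=2\big(\theta+\Phi(w)\big)\big[(1-\alpha)v+\alpha\big]+2\alpha\theta v\ \ge\ w^2+2\theta v\ \ge\ v^2 .$$

Hence $v/(1-\alpha\eta)\le2\theta D$. □

**Theorem 6.3.** *For independent admissible sites, the following hold.*

1. *For $0<\alpha\le1$,*
$$G(M)\le G_{\rm Mk}(M)\le G(2M)\le2G(M).$$
2. *For $\alpha=1$,*
$$V(2M)\ge(1-\varepsilon(2M))\,V_{\rm Mk}(M),\qquad V(M)\ge\tfrac12(1-\varepsilon(M))\,V_{\rm Mk}(M).$$
3. *For $\alpha=1$, the factor 2 is best possible. For every $1\le c<2$, there are parameters $P_{11}>P_{21}$ and an integer $Q$ such that, for every $M$, the problem with $QM$ such sites satisfies*
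$$V(M')\le\frac{M'}{cM}\,V_{\rm Mk}(M)\quad\text{for every fleet size }M'.$$

*Proof.* By Lemma 6.2, $G_{\rm Mk}(M)\le2\lambda M+\sum_iH^i(\lambda)$ for every $\lambda\ge0$. This gives the middle inequality of part 1. The first was noted in section 4, and the last follows from the concavity of $G$. Part 2 follows from part 1 and Theorem 6.1.

For part 3, take $R=1$, an integer $L\ge2$, and $D>2$. Choosing $\lambda=\lambda_*$ in (2) gives $V(M')\le M'\lambda_*$, and

$$\lambda_*\le\theta_*\le\frac{\Phi(L)}{D-1}=\frac{L(L+1)}{2(D-1)}. \tag{15}$$

In the Markov model, let each vehicle cycle through its own $Q$ sites, moving on after each miss. A hit is followed by a hit with probability $P_{11}$. A miss is followed by a hit with probability at least $I'=I(1-s^Q)$. Each vehicle therefore earns at least $I'/(1-P_{11}+I')$ on average.

As $Q\to\infty$, this tends to $L^2/(L^2+L+D)$. Its ratio to the right side of (15) tends to $2L/(L+1)$ as $D\to\infty$. Choosing $L$, then $D$, then $Q$ large enough gives $V_{\rm Mk}(M)\ge cM\lambda_*$ for every $M$. □

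## 7 Conclusion

The relaxed two-state routing problem can still be solved in closed form when only the equilibrium distribution and a bound on the switching rate of each site are known. The belief threshold is replaced by a fixed timetable. For the average reward and large fleets, the resulting policy is asymptotically minimax under the condition $\ln T=o(M)$, and the worst-case price of dropping the Markov property is exactly a factor of two in vehicles.

Two cases are not settled here. We have not found the exact value for negatively correlated sites required to satisfy (1) with equality. Also, while the single-site solution and the comparison of the upper bounds hold for every discount factor, our guarantee for the fleet is for the average reward only.
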